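# The Number of Targeted Covariance Changes That Identify a Confounded Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft intervention may change the coefficients, error variances and error correlations of its targets by unknown amounts. For every mixed graph, we determine up to a universal constant how many such experiments identify a linear structural system from covariances. Assign each variable to a parent, a confounded neighbor or a single spare slot, and let $\rho$ be the least possible maximum load. On $p$ variables, the smallest design that leaves one compatible coefficient matrix for almost all parameters has $\Theta(\rho+\log p)$ experiments. Competing models may have arbitrary confounding and feedback. An adaptive procedure attains this order without knowing the graph. When all pairs are confounded and $p$ is large, soft interventions need at most one experiment more than perfect interventions. A polynomial-time procedure treats arbitrary nongeneric coefficients and confounding with $O(\kappa\log^2p)$ experiments, where $\kappa$ is a linear-algebraic analogue of $\rho$.

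## 1. Introduction

An intervention leaves the equations of the untargeted variables intact. Often nothing more is known about it. Li [1] showed that, with one target and correlated errors, this knowledge restricts the target's response column to two candidates, and studied the edges that survive every acyclic choice among them. Identifying a whole system from single targets takes a number of experiments linear in $p$.

We ask how many experiments are needed when each may target any set of variables. For perfect interventions the answer is about $\log_2p$ [2, 3]. For soft interventions, a contrast with several targets typically has a continuum of candidate response subspaces. Mokhtarian et al. [4] list both soft interventions and latent confounding as open cases of experiment design.

Two graphs show the range of answers. Suppose that $p-1$ causes are each confounded with one common outcome and with nothing else. An experiment gives one equation for the $p-1$ effects, so order $p$ experiments are needed. Now let the causes also be confounded along a chain. The error of an untargeted neighbor becomes an instrument for each target, and $O(\log p)$ experiments suffice. The cost depends on how many variables must share an instrument. The errors are unobserved, so instruments and effects have to be found together from quadratic equations.

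We prove three results. First, a load parameter of the graph determines the optimal count up to a constant, and the graph need not be known in advance. Second, under complete confounding the count is determined to within one experiment. Third, a polynomial-time procedure needs genericity only in the variances of the noise added by the interventions.

## 2. Model and related work

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $X=BX+\epsilon$. The matrix $B$ has zero diagonal, $W=I-B$ is invertible, and $\epsilon$ has positive-definite covariance $\Omega$. Cycles are allowed. The columns $a_j$ of $A=W^{-1}$ are the responses, and $\Sigma_0=A\Omega A^\top$ is the control covariance.

A *design* is a list of known target sets $T_1,\dots,T_m$. The control is not counted. Put $U_g=V\setminus T_g$. Experiment $g$ replaces $(B,\Omega)$ by an unknown pair $(B_g,\Omega_g)$ of the same kind, keeping the rows $U_g$ of $B$ and the block $U_g\times U_g$ of $\Omega$. Write $\Sigma_g$ for its covariance, $S_g=\Sigma_g-\Sigma_0$ and $\Delta_g=WS_gW^\top$. Then

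$$
(WS_gW^\top)_{U_g,U_g}=0 .\tag{1}
$$

Let $\mathcal M$ be the set of zero-diagonal $B'$ such that $W'=I-B'$ is invertible and satisfies (1) for all $g$. Each member reproduces the data with error covariances $W'\Sigma_gW'^\top$. Thus $\mathcal M$ is exactly the set identified by the covariances. Its acyclic members form $\mathcal M_{\rm DAG}$. Primes mark quantities belonging to $B'$. Since $W$ and $W'$ have unit diagonal, $B'=B$ exactly when $W'A$ is diagonal.

A mixed graph $G$ permits $B_{ji}\ne0$ when $i\to j$ ($i$ is a *parent* of $j$) and $\Omega_{ij}\neq0$ when $i\leftrightarrow j$ ($i$ is a *sibling* of $j$). A *parameter on $G$* consists of $(B,\Omega)$ and all $(B_g,\Omega_g)$, each supported on $G$. Its free entries range over an open subset of a Euclidean space. A design *certifies* $G$ if $\mathcal M=\{B\}$ for Lebesgue-almost every parameter on $G$. The competitors in $\mathcal M$ need not respect $G$. Let $m(G)$ be the least size of a certifying design.

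Equation (1) with single targets is Li's model [1]. Zhang and Li [5] identify a confounded DAG from the mean contrasts of one single-target experiment per variable. backShift needs only three environments, but assumes additive shifts that are uncorrelated with each other and with the errors [6].

Hyttinen, Eberhardt and Hoyer characterize the identifying designs for perfect interventions in linear systems [2, 3]. Nonparametric designs with confounders also use perfect interventions [7, 8]. Lee, Jin and Aragam recover latent factors with independent errors from $O(\log p)$ environments that zero their targets [9]. They intersect column spaces, as we do in Theorems 2 and 3.

The use of structural errors as instruments is classical [10]. For one repeated target set, (1) is the problem of stationary subspace analysis [11]. Our matrix-pencil argument for that problem is related to the Kipnis–Shamir method [12]. We know of no earlier matching bounds for multi-target designs under (1).

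**Table 1. Results and their assumptions.**

| Number of experiments | Setting | Location |
|---|---|---|
| At least $\max\{(\rho-1)/2,\log_2p\}$ | Any graph, any certifying design | Proposition 1 |
| $12\rho+6\lceil\log_2p\rceil$ suffice | Almost all parameters, design uses $G$ | Proposition 2 |
| $O(\rho+\log p)$ suffice | Almost all parameters, $G$ unknown, adaptive | Theorem 1 |
| Perfect-intervention count, or one more | All pairs confounded, large $p$ | Theorem 2 |
| $O(\kappa\log^2p)$ expected, polynomial time | Every system, almost all added variances | Theorem 3 |

## 3. Response subspaces and generic contrasts

Write $x\odot y=xy^\top+yx^\top$ and $E_T=\operatorname{span}\{a_j:j\in T\}$. The *digit sets* of $R\subseteq V$ are the at most $2\lceil\log_2p\rceil$ subsets obtained by fixing one binary digit of $j-1$. For distinct $i,j\in R$, some digit set contains $j$ and omits $i$. The exceptional parameter sets below are semialgebraic, so Fubini's theorem applies to them.

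### 3.1 Covering subspaces

A subspace $E$ *covers* a symmetric matrix $S$ if $u^\top Sv=0$ whenever $u$ and $v$ annihilate $E$. The rows $U_g$ of $W$ span the annihilator of $E_{T_g}$. Hence (1) says that $E_{T_g}$ covers $S_g$.

**Lemma 1. Covers.** Over $\mathbb R$ or $\mathbb C$, let a $t$-dimensional subspace $E$ cover $S$.

1. We have $\operatorname{rank}S\le2t$. If $\operatorname{rank}S\ge2t-1$, then $E\subseteq\operatorname{im}S$.
2. For every matrix $\pi$, the subspace $\pi E$ covers $\pi S\pi^\top$.
3. If $S\ne0$, at most two lines cover $S$.

**Proof.** The form of $S$ vanishes on the sum of $\ker S$ and the annihilator of $E$. This sum is the annihilator of $E\cap\operatorname{im}S$. A form vanishing on a subspace of codimension $r$ has rank at most $2r$. Thus $\operatorname{rank}S\le2\dim(E\cap\operatorname{im}S)$, which gives part 1. Part 2 follows from the definition. If the line through $a$ covers $S$, then $a^\top v$ divides the quadratic polynomial $v^\top Sv$. This gives part 3, which is the two-candidate statement of [1]. ∎

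### 3.2 Two uses of genericity

**Lemma 2. Fresh variances.** Fix a real vector $v$ that does not annihilate $E_{T_g}$. Fix all parameters except the variances $(\Omega_g)_{jj}$, $j\in T_g$. Then $v^\top S_gv\ne0$ for almost all values of these variances.

**Proof.** The columns $\tilde a_j$, $j\in T_g$, of $(I-B_g)^{-1}$ span the kernel of the rows $U_g$ of $W$, which is $E_{T_g}$. The quantity $v^\top S_gv$ is affine in the variances, with coefficients $(v^\top\tilde a_j)^2$. These are not all zero. ∎

Let $N(j)$ be the set of parents and siblings of $j$, and put $N(R)=\bigcup_{j\in R}N(j)$. Define

$$
\mathcal L(T)=\operatorname{span}_{\mathbb R}\{e_j\odot e_i:\ j\in T,\ i\in N(j)\cup\{j\}\}.
$$

Let $\mathcal D$ be the space of tuples $(\Delta_g)_g$ of complex symmetric matrices with zero $U_g\times U_g$ blocks.

**Lemma 3. Transfer from one tuple.** Let $\mathcal O\subseteq\mathcal D$ be Zariski open and invariant under nonzero scalar multiplication. Suppose that it contains a tuple with $\Delta_g^*\in\mathcal L(T_g)$ for all $g$. Then $(WS_gW^\top)_g\in\mathcal O$ for almost every parameter on $G$.

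**Proof.** Write $\Delta_g^*=\dot B_g+\dot B_g^\top+\dot\Omega_g$, where $\dot B_g$ and $\dot\Omega_g$ are permitted changes for experiment $g$. Take $B=0$, $\Omega=I$, $B_g=\eta\dot B_g$ and $\Omega_g=I+\eta\dot\Omega_g$. Then $\Delta_g=\eta\Delta_g^*+O(\eta^2)$, so the tuple lies in $\mathcal O$ for small $\eta\neq0$. Some polynomial vanishes on the complement of $\mathcal O$ and not at this tuple. It pulls back to a nonzero rational function of the parameter, whose zero set is null. ∎

We also use Chevalley's semicontinuity theorem [13, §13.1]. For a morphism of complex algebraic varieties, the points that are isolated in their fibers form a Zariski-open subset of the source. If the morphism is proper, the points with finite fiber form a Zariski-open subset of the target.

## 4. Graph load and the optimal number of experiments

An *assignment* is a map $\phi$ on $V$ with $\phi(j)\in N(j)\cup\{*\}$, where $*$ is one spare slot. Its load is the size of its largest fiber, including the fiber $V_*=\phi^{-1}(*)$. Let $\rho(G)$ be the least possible load. Hall's theorem gives

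$$
\rho(G)=\max_{R\subseteq V}\left\lceil\frac{|R|}{1+|N(R)|}\right\rceil .\tag{2}
$$

A directed path and a completely confounded graph have $\rho=1$. One regulator with $p-1$ otherwise unrelated children has $\rho=\lceil p/2\rceil$. Adding a directed or bidirected edge never increases $\rho$.

**Theorem 1. Optimal count on every graph.** Let $G$ be any mixed graph and let $\rho=\rho(G)$.

(a) The least size of a certifying design satisfies

$$
\max\left\{\frac{\rho-1}{2},\ \log_2p\right\}\le m(G)\le12\rho+6\lceil\log_2p\rceil .
$$

For acyclic $G$, the same bounds hold for the weaker goal that all members of $\mathcal M_{\rm DAG}$ have the same support.

(b) Suppose that the free entries of each new experiment have a density conditional on the past. There is an adaptive procedure, given only $p$, which for almost every $(B,\Omega)$ on $G$ almost surely stops after $O(\rho+\log p)$ experiments with $\mathcal M=\{B\}$.

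If the experiments keep $B_g=B$, as in [1], the theorem and its proof hold with $N(j)$ taken to be the siblings of $j$.

### 4.1 Variables that share too few neighbors

**Proposition 1. Lower bound.** Take any design with $m<\max\{(\rho-1)/2,\log_2p\}$. Then $\mathcal M$ is infinite on a nonempty open set of parameters on $G$. If $G$ is acyclic, $\mathcal M_{\rm DAG}$ contains different supports on this set.

The competitors add a combination of structural equations to one equation $z$:

$$
W_t=(I+te_zc^\top)W,\qquad c\ne0,\quad c_z=0 .\tag{3}
$$

Each experiment imposes at most two conditions on $c$ for each shared neighbor, and one variance condition. Appendix A shows that they have a real solution on an open set of parameters.

### 4.2 Coarse blocks and simultaneous refinement

**Proposition 2. A certifying design.** Every assignment of load $k$ yields a certifying design with at most $12k+6\lceil\log_2p\rceil$ experiments.

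The design splits $V$ into $O(k)$ blocks whose members have distinct assigned neighbors. Three experiments determine the response subspace of a block. Once these subspaces are known, the contrast of a large experiment can be separated into the contributions of its blocks. A single family of digit experiments then refines all blocks together, which is why $k$ and $\log p$ add. Appendix B gives the proof.

### 4.3 An unknown graph

**Proposition 3. Recovery from a graph-free design.** For each $k\ge1$ there are a design $\mathcal T_k$ of size $O(k+\log p)$ and a decoding rule, both depending only on $p$ and $k$, with the following property. For every $G$ and almost every parameter on $G$, the rule returns either $B$ or nothing. If $\rho(G)\le k$, it returns $B$.

The first part of $\mathcal T_k$ makes $B$ an isolated solution of (1). The second part removes the other isolated solutions. Appendix C gives the proof.

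**Proof of Theorem 1.** Propositions 1 and 2 give (a). For (b), run $\mathcal T_k$ with $k=\lceil\log_2p\rceil$, and double $k$ until the rule returns a matrix. Almost surely this matrix is $B$, and the total cost is $O(\rho+\log p)$. For almost every $(B,\Omega)$, the supports of $B$ and $\Omega=W\Sigma_0W^\top$ are exactly $G$. Compute an assignment of load $\rho$ and run the design of Proposition 2. Only finitely many designs can occur, so the union of their exceptional sets is null. ∎

The lower bound in Theorem 1 concerns fixed designs. Under a regularity requirement it holds at every parameter, and therefore also for adaptive procedures. Call $B$ *stably identified* if $\mathcal M=\{B\}$ and the Jacobian of the equations (1) with respect to $B'$ is injective at $B$. This is the usual rank condition for root-$n$ moment estimation.

**Corollary 1. Stable identification.** At every parameter on $G$, stable identification requires at least $\max\{(\rho-1)/2,\log_2p\}$ experiments. If every variable has a parent or a sibling, the procedure of Theorem 1(b) followed by $\mathcal T_{2\rho}$ achieves it, in the same almost-sure sense, with $O(\rho+\log p)$ experiments.

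The two halves are proved at the ends of Appendices A and C.

### 4.4 Complete confounding

Let $s(p)=\min\{m:\binom{m}{\lfloor m/2\rfloor}\ge p\}=\log_2p+\tfrac12\log_2\log_2p+O(1)$. This is the number of perfect interventions needed for a general linear system with cycles and confounding [2, 3].

**Theorem 2. At most one extra experiment.** For all sufficiently large $p$, every graph $G$ that contains all bidirected edges satisfies

$$
s(p)\le m(G)\le s(p)+1 .
$$

One design of size $s(p)+1$ certifies all these graphs. Under it, $a_j$ spans $\bigcap_{g:\,j\in T_g}\operatorname{im}S_g$ for almost every parameter.

Each experiment targets slightly fewer than half of the variables. Its contrast then has a small kernel, and these kernels together determine every response. Appendix D gives the proof.

## 5. Polynomial-time certificates at arbitrary coefficients

Section 4 uses generic coefficients and fresh changes in each experiment. We now fix any $(B,\Omega)$ and reuse a fixed *library* of interventions. Each variable $j$ has two labels, $(j,1)$ and $(j,2)$. A label $\lambda$ of $j$ replaces the equation of $j$ by

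$$
X_j=b_\lambda^\top X+\epsilon_\lambda+\sqrt{\tau_\lambda}\,\xi_\lambda,\qquad (b_\lambda)_j=0,\quad\tau_\lambda>0 .
$$

The vectors $b_\lambda$ and the joint covariance of $\epsilon$ and all $\epsilon_\lambda$ are arbitrary and unknown. The $\xi_\lambda$ have unit variance and are uncorrelated with each other and with all other errors. A *pool* $P$ is a set of labels with distinct targets, applied together. We assume that the modified matrix $W_P$ is invertible for every pool, and write $S_P$ for the contrast.

Put $X^0=A\epsilon$. For a label $\lambda$ of $j$, define

$$
\zeta_\lambda=b_\lambda^\top X^0+\epsilon_\lambda+\sqrt{\tau_\lambda}\,\xi_\lambda-X_j^0,\qquad
h_\lambda=\operatorname{Cov}(X^0,\zeta_\lambda),\qquad
L_\lambda=\operatorname{span}(a_j,h_\lambda).
$$

The space $L_\lambda$ does not depend on $\tau$. It contains the two response candidates of [1] for this single intervention. Let $L(P)=\sum_{\lambda\in P}L_\lambda$, and call $P$ *free* if $\dim L(P)=2|P|$. Let $\nu(R)$ be the largest size of a free pool with targets in $R$. The analogue of (2) is

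$$
\kappa=\max_{R\subseteq V}\left\lceil\frac{|R|}{1+\nu(R)}\right\rceil .
$$

**Lemma 4. Additive images and decoding.** The following hold for almost every $\tau$.

1. Every pool has $\operatorname{im}S_P=L(P)$.
2. Let $F$ be a free pool or a single label. Run $F$, its digit subpools, and the pool $\bar F$ with the opposite labels. For each target $j$ of $F$, these experiments give the line $\mathbb Ra_j$ in polynomial time, and every compatible $B'$ has $a_j'\in\mathbb Ra_j$.

We call part 2 *decoding* $F$. For a single label it takes two experiments.

**Algorithm 1. Pooled response certification.** Start with $R=V$ and $K=1$.

1. Perform the following round $\lceil128K\ln(4p)\rceil$ times, stopping as soon as $|R|\le4K$.
   - Form a pool $P$ by including each $j\in R$ independently with probability $1/(16K)$, with a uniformly random label.
   - Run the digit subpools of $P$. The sum of all their images is $L(P)$. The sum over those omitting $\lambda$ is $L(P\setminus\lambda)$.
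   - Decode $F=\{\lambda\in P:\dim L(P)-\dim L(P\setminus\lambda)=2\}$, and remove its targets from $R$.
2. If $|R|>4K$, double $K$ and return to step 1.
3. Decode each remaining variable alone.
4. Invert a matrix whose columns span the recovered lines. Scale the rows of the inverse to unit diagonal to obtain $W$, and return $I-W$.

**Theorem 3. Certification of every system.** Fix any $(B,\Omega)$ and any library. For almost every $\tau$, Algorithm 1 always returns $B$, and the experiments it has run satisfy $\mathcal M=\{B\}$. It uses $O(\kappa\log^2p)$ experiments in expectation and polynomially many arithmetic operations. For generic systems and libraries supported on $G$, we have $\kappa\le3\rho(G)$.

The guarantee in terms of $\kappa$ allows path cancellations and low-rank confounding. Appendix E proves Lemma 4 and Theorem 3.

## 6. Discussion

Pooling soft interventions is limited by one feature of the graph: large sets of variables with few parents and siblings between them. When $\rho=O(\log p)$, the count has the same order as for perfect interventions. Confounding helps when an intervention changes it, because the confounded neighbor then supplies an instrument.

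All results concern population covariances, and finite-sample bounds remain to be established. The rule in Proposition 3 finds isolated points of a polynomial system and is not claimed to be efficient. We do not know whether $O(\rho+\log p)$ experiments suffice for a polynomial-time procedure. We also do not know whether a single fixed design of that size certifies every graph of load $\rho$. Proposition 3 recovers $B$ from such a design, but our exclusion of all competitors uses a second round.

## Appendix A. Compatible families for small designs

The matrices $W_t$ in (3) are invertible, and their rows $z$ are pairwise nonproportional. Suppose that they satisfy (1). Rescaling row $z$ to unit diagonal, which is possible for small $t$, then gives infinitely many members of $\mathcal M$.

Suppose also that $G$ is acyclic and that the support of $c$ precedes $z$ in a topological order. No rescaling is needed, and $B-te_zc^\top W$ is a line in $\mathcal M_{\rm DAG}$. Some entry takes both zero and nonzero values along it, so the support is not unique. It remains to find suitable $c$ and $z$.

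### A.1 The logarithmic term

Suppose that every experiment targeting $j$ also targets $z\ne j$, and take $c=e_j$. For each $g$, the rows $U_g$ of $W_t$ and of $W$ have the same span, so (1) holds at every parameter. If $2^m<p$, two variables lie in exactly the same target sets. In the acyclic case, let $z$ be the later one.

### A.2 The load term

Let $m<(\rho-1)/2$. By (2), some $R_0$ with $n=|N(R_0)|$ has $|R_0|>(2m+1)(n+1)$. Choose any $z$, taking the last variable of a topological order if $G$ is acyclic. Put $R=R_0\setminus(N(R_0)\cup\{z\})$. Then $|R|>m(2n+1)$, and no two members of $R$ are siblings.

Write $D_g=\Omega_g-\Omega$. For $c$ supported on $R$ and each $g$, impose

$$
\begin{aligned}
\textstyle\sum_{j\in R}(B_g-B)_{ji}\,c_j&=0 &&(i\in N(R_0)),\\
\textstyle\sum_{j\in R}(D_g)_{ji}\,c_j&=0 &&(i\in N(R_0)\cap U_g),\\
\textstyle\sum_{j\in R}(D_g)_{jj}\,c_j^2&=0 .
\end{aligned}\tag{4}
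$$

The first line gives $c^\top(I-B_g)=c^\top W$. Hence the rows $U_g$ of $W_t$ equal those of $(I+te_zc^\top)(I-B_g)$, and

$$
(W_tS_gW_t^\top)_{U_g,U_g}=\big[(I+te_zc^\top)D_g(I+tce_z^\top)\big]_{U_g,U_g}.\tag{5}
$$

We have $(D_g)_{U_g,U_g}=0$. The second line of (4) gives $(D_gc)_{U_g}=0$, and the third gives $c^\top D_gc=0$. Thus (5) vanishes for all $t$.

System (4) has fewer than $|R|$ equations. Each has the form $\sum_{j\in J_k}\theta_{kj}c_j^{d_k}=0$, with $J_k\subseteq R$ and $d_k\in\{1,2\}$. The $\theta_{kj}$ are distinct free coordinates of the parameter, when we use the changes as coordinates.

Choose a minimal nonempty $Q\subseteq R$ that meets fewer than $|Q|$ of the sets $J_k$, and fix $j_0\in Q$. By minimality and Hall's theorem, the members $j$ of $Q\setminus\{j_0\}$ can be matched to distinct equations $k(j)$ with $j\in J_{k(j)}$. These are all the equations that meet $Q$.

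We grow a tree on $Q$, as in [14]. Start from $Q'=\{j_0\}$. While $Q'\ne Q$, minimality shows that $Q'$ meets at least $|Q'|$ of the sets. It therefore meets $J_{k(j)}$ for some $j\in Q\setminus Q'$. Choose $j^-\in Q'\cap J_{k(j)}$ and add $j$ to $Q'$.

Set $\theta_{k(j),j}=\eta$ and $\theta_{k(j),j^-}=-\eta$, with all other changes zero. For small $\eta>0$ this is a valid parameter, and the indicator vector of $Q$ solves (4). Fix $c_{j_0}=1$ and $c=0$ outside $Q$. Equations that do not meet $Q$ then hold identically. The Jacobian of the others in the remaining coordinates of $c$ is triangular with nonzero diagonal. The implicit function theorem gives a nonzero real solution at every nearby parameter. This proves Proposition 1. ∎

**Lower bound in Corollary 1.** Section A.1 holds at every parameter. If $m<(\rho-1)/2$, the first two lines of (4) are fewer than $|R|$ homogeneous linear equations, so they have a nonzero solution at every parameter. Then (5) is $O(t^2)$, while the normalized curve $W_t$ has nonzero derivative at $t=0$. The Jacobian is not injective. ∎

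## Appendix B. The block design

Let $\phi$ have load $k$. Consider the undirected graph with edges $\{j,\phi(j)\}$ for $j\notin V_*$. Each subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore 3-colorable. Let $C_1,C_2,C_3$ be the color classes with $V_*$ removed.

Split each $C_r$ into at most $k$ *blocks* on which $\phi$ is injective. Make each member of $V_*$ a singleton block. There are at most $4k$ blocks. The design targets each block three times, and each digit set of each $C_r$ once. Its size is at most $12k+6\lceil\log_2p\rceil$.

### B.1 Response subspaces of blocks

Fix a block $T$ of size $t$ and consider its first two experiments. The triples $(\Delta_1,\Delta_2,E)$ in which a $t$-dimensional $E\subseteq\mathbb C^p$ covers both matrices form a closed subvariety of $\mathcal D\times\mathrm{Gr}(t,p)$. The Grassmannian is projective, so the projection to $\mathcal D$ is proper. The set $\mathcal O$ of pairs with finitely many such covers is therefore Zariski open. It is also invariant under scaling.

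If $T=\{j\}\subseteq V_*$, then $\Delta_1=\Delta_2=e_je_j^\top$ belongs to $\mathcal O$ by Lemma 1. Otherwise $\phi$ maps $T$ injectively outside $T$. Take

$$
\Delta_1=\sum_{j\in T}e_j\odot e_{\phi(j)},\qquad
\Delta_2=\sum_{j\in T}\big(j\,e_j\odot e_{\phi(j)}+e_je_j^\top\big).
$$

For $l\in T$, the matrix $\Delta_2-l\Delta_1$ consists of the blocks $\begin{pmatrix}1&j-l\\ j-l&0\end{pmatrix}$ on the disjoint pairs $(j,\phi(j))$. It has rank $2t-1$, and its image is the coordinate subspace on $(T\cup\phi(T))\setminus\{\phi(l)\}$. A common cover also covers $\Delta_2-l\Delta_1$, so by Lemma 1 it lies in each of these images. Their intersection is $\mathbb C^T$. The cover is unique, and this pair belongs to $\mathcal O$.

Multiplication by $W$ maps covers of $S_g$ bijectively to covers of $\Delta_g$. By Lemma 3, the first two contrasts have finitely many common $t$-dimensional covers for almost every parameter. For each real cover $E\ne E_T$, choose $v$ that annihilates $E$ but not $E_T$. Lemma 2 shows that $E$ fails to cover the third contrast, almost everywhere.

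Thus every $B'\in\mathcal M$ has $E'_T=E_T$ for every block $T$. Equivalently, $M=W'A$ is block diagonal.

### B.2 Refinement within all blocks

Let $i\ne j$ belong to a block $T\subseteq C_r$. Choose a digit experiment $g$ of $C_r$ that targets $j$ and not $i$. The set $O=V\setminus C_r$ is a union of blocks and is contained in $U_g$. Compatibility gives

$$
0=(M\Delta_gM^\top)_{i,O}=M_{i,T}\,(\Delta_g)_{T,O}\,M_{O,O}^\top .
$$

The matrix $M_{O,O}$ is invertible, and the rows of $(\Delta_g)_{T,O}$ outside $T_g$ vanish. Hence

$$
M_{i,\,T\cap T_g}\,(\Delta_g)_{T\cap T_g,\,O}=0 .
$$

The second factor has full row rank at $\Delta_g=\sum_{l\in T\cap T_g}e_l\odot e_{\phi(l)}$, because $\phi$ maps $T$ injectively into $O$. By Lemma 3 it has full row rank almost everywhere. Therefore $M_{ij}=0$. So $M$ is diagonal and $B'=B$, which proves Proposition 2. ∎

## Appendix C. The graph-free design

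### C.1 Design and decoding rule

We need a list $\mathcal F$ of target sets with the following property:

$$
\text{for all } i,l \text{ and } j\notin\{i,l\},\ \text{at least } 2k \text{ members of }\mathcal F\text{ contain } j \text{ and omit } i,l.\tag{6}
$$

Here $i=l$ is allowed. Draw $\lceil27k+162\ln p\rceil$ sets, including each variable independently with probability $1/3$. Each count in (6) is binomial with mean $\mu\ge4k+24\ln p$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}<p^{-3}$. A suitable list therefore exists.

The first part of $\mathcal T_k$ is two copies of $\mathcal F$. The second part consists of the digit sets of $V$. The matrices compatible with the first part form a semialgebraic set, which has finitely many isolated points. The rule returns those isolated points that also satisfy (1) for the second part.

An isolated point $B'\ne B$ has $(W'A)_{ij}\ne0$ for some $i\ne j$. Some digit experiment targets $j$ and not $i$. Lemma 2, applied to row $i$ of $W'$, shows that this experiment rejects $B'$ almost everywhere. It remains to show that $B$ is isolated when $\rho(G)\le k$.

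### C.2 Isolation of the true matrix

For $B'$ near $B$, scale the rows of $W'A$ to obtain $I+Y$, where $Y$ has zero diagonal. The map $B'\mapsto Y$ is a local diffeomorphism sending $B$ to $0$. Its inverse normalizes the rows of $(I+Y)W$. Compatibility with the first part reads

$$
\big[Y\Delta_g+\Delta_gY^\top+Y\Delta_gY^\top\big]_{U_g,U_g}=0 .\tag{7}
$$

Consider the complex variety of pairs $((\Delta_g)_g,Y)$ satisfying (7), with its projection to $\mathcal D$. Restrict Chevalley's open set to the section $Y=0$. This shows that the tuples for which $Y=0$ is an isolated solution form a Zariski-open set. This set is invariant under scaling. By Lemma 3, it suffices to find one such tuple with $\Delta_g\in\mathcal L(T_g)$.

We use one observation twice. Suppose that a linear system has at most $2k$ unknowns, that each occurs in at least $2k$ equations, and that its nonzero coefficients are distinct indeterminates. The unknowns can be matched greedily to distinct equations. Hence the system has full column rank for generic coefficients.

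Let $\phi$ have load at most $k$. On the first copy of $\mathcal F$, take $\Delta_g=\sum_{j\in T_g\cap V_*}\alpha_{gj}e_je_j^\top$ with generic real $\alpha$. For $i\in U_g$, the $(i,i)$ entry of (7) is

$$
\sum_{j\in T_g\cap V_*}\alpha_{gj}Y_{ij}^2=0 .
$$

For fixed $i$, these equations are linear in the at most $k$ quantities $Y_{ij}^2$ with $j\in V_*\setminus\{i\}$. By (6) and the observation, the columns $V_*$ of $Y$ vanish.

On the second copy, take $\Delta_g=\sum_{j\in T_g\setminus V_*}\gamma_{gj}\,e_j\odot e_{\phi(j)}$ with generic real $\gamma$. For $i,l\in U_g$, the linear part of the $(i,l)$ entry of (7) is

$$
\sum_{j\in T_g:\ \phi(j)=l}\gamma_{gj}Y_{ij}+\sum_{j\in T_g:\ \phi(j)=i}\gamma_{gj}Y_{lj}.
$$

Fix $\{i,l\}$ and let $g$ vary. This system involves at most $2k$ entries of $Y$, each in a column $j\notin\{i,l\}$. By (6) and the observation it has full column rank. When $i=l$ the two sums coincide, and the same conclusion holds.

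Every off-diagonal entry $Y_{ij}$ with $j\notin V_*$ occurs in the system for $\{i,\phi(j)\}$. The linear part of (7) is therefore injective on matrices whose columns $V_*$ vanish. Every solution satisfies $\|Y\|\le C\|Y\|^2$ for a constant $C$, so $Y=0$ is isolated. This proves Proposition 3. ∎

**Upper bound in Corollary 1.** If no $N(j)$ is empty, (2) gives $|R|\le2\rho|N(R)|$ for all $R$. Hall's theorem supplies an assignment of load at most $2\rho$ with $V_*=\emptyset$. For $\mathcal T_{2\rho}$, the tuple above then makes the linear part of (7) injective on all zero-diagonal $Y$. This property is Zariski open and invariant under scaling, so Lemma 3 gives it almost everywhere. It is equivalent to injectivity of the Jacobian in $B'$. ∎

## Appendix D. Completely confounded graphs

Let $\sigma(j)=\{g:j\in T_g\}$. By Section A.1, a certifying design has $\sigma(j)\not\subseteq\sigma(z)$ for all $j\neq z$. Sperner's theorem gives $m\ge s(p)$.

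For the upper bound, let $m=s(p)+1$ and $w=\lfloor m/2\rfloor-2$. The ratio of $\binom mw$ to $\binom{s(p)}{\lfloor s(p)/2\rfloor}$ tends to $2$, so $\binom mw\ge p$ for large $p$. Minimality of $s(p)$ gives $p\ge2^{m-2}/m$.

Choose distinct $w$-subsets $\sigma(1),\dots,\sigma(p)$ of $\{1,\dots,m\}$ that minimize $\sum_gt_g^2$, where $t_g=|T_g|$. Suppose that $t_g\ge t_f+2$. Then more chosen sets contain $g$ without $f$ than contain $f$ without $g$. Replacing $g$ by $f$ in a suitable chosen set gives an unused set and lowers the sum. The $t_g$ therefore differ by at most one. For large $p$,

$$
t_g\le\frac{pw}{m}+1,\qquad p-2t_g\ge\frac{4p}{m}-2\ge\frac{3p}{m}.
$$

Fix $j$. We assign each $i\ne j$ to an experiment in $\sigma(j)\setminus\sigma(i)$, using experiment $g$ at most $p-2t_g$ times. To check Hall's condition, take a nonempty $Q\subseteq V\setminus\{j\}$. Let $a\ge1$ be the number of experiments available to some member of $Q$. Their total capacity is at least $3pa/m$, which suffices when $a\ge m/3$. Otherwise, every $\sigma(i)$ with $i\in Q$ contains the other $w-a$ members of $\sigma(j)$. Then, for large $p$,

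$$
|Q|\le2^{m-w+a}\le2^{5m/6+3}\le 3p/m .
$$

Let $K_g\subseteq U_g$ be the set assigned to $g\in\sigma(j)$. Since $|U_g\setminus K_g|\ge t_g$, there is an injection $\psi_g:T_g\to U_g\setminus K_g$. All pairs are siblings, so $\Delta_g=\sum_{l\in T_g}e_l\odot e_{\psi_g(l)}$ lies in $\mathcal L(T_g)$. It has rank $2t_g$, and its image is a coordinate subspace that omits $K_g$. The intersection of these images is the line through $e_j$.

Consider the tuples in which each $\Delta_g$, $g\in\sigma(j)$, has the maximal rank $2t_g$ and the images intersect in dimension at most one. They form a Zariski-open set that is invariant under scaling. By Lemma 3, the contrasts $S_g$ have these properties almost everywhere. Lemma 1 places both $a_j$ and every compatible $a'_j$ in $\bigcap_{g\in\sigma(j)}\operatorname{im}S_g$. This holds for all $j$, so $W'A$ is diagonal. This proves Theorem 2. ∎

## Appendix E. Reusable interventions

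### E.1 Additive images

Let $P$ have target set $T$, and let $\tilde A$ consist of the columns $T$ of $W_P^{-1}$. As in Lemma 2, they form a basis of $E_T$. If $X^P$ solves the modified system, then $W_P(X^P-X^0)$ has entry $\zeta_\lambda$ at the target of each $\lambda\in P$ and is zero elsewhere. Thus $X^P=X^0+\tilde A\zeta_P$, and

$$
S_P=\tilde AH^\top+H\tilde A^\top+\tilde A\Gamma\tilde A^\top,\qquad H=(h_\lambda)_{\lambda\in P},\quad\Gamma=\Gamma_0+\operatorname{diag}(\tau_\lambda)_{\lambda\in P}.
$$

The matrices $\tilde A$, $H$ and $\Gamma_0$ do not depend on $\tau$. The formula shows that $\operatorname{im}S_P\subseteq L(P)$.

Suppose that $S_Pv=0$, and put $y=\tilde A^\top v$. Then $Hy\in\operatorname{im}\tilde A$, so $Hy=\tilde A\tilde A^+Hy$, where $\tilde A^+$ is a left inverse. Consequently

$$
0=v^\top S_Pv=y^\top(2\tilde A^+H+\Gamma)y .
$$

When all $\tau_\lambda$ are large, this forces $y=0$, and then $H^\top v=0$. So $v$ annihilates $L(P)$, and $\operatorname{rank}S_P=\dim L(P)$. A minor of this order is thus a nonzero polynomial in $\tau$. There are finitely many pools, which proves part 1 of Lemma 4.

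### E.2 Decoding a free pool

Let $F$ be free or a single label, with target set $T$. The spaces $L_\lambda$, $\lambda\in F$, are independent. Fix $\lambda\in F$ with target $j$. The images of the digit subpools containing $\lambda$ intersect in $L_\lambda$, so this space can be computed. Each such subpool $P$ has $\operatorname{rank}S_P\ge2|P|-1$. By Lemma 1, every compatible $B'$ has $a_j'\in L_\lambda$.

Let $\pi$ be the projection onto $L_\lambda$ that vanishes on the other $L_\mu$, $\mu\in F$, and on $L(F)^\perp$. It does not depend on $\tau$. We have $\pi E'_T=\mathbb Ra'_j$, so this line covers both $\pi S_F\pi^\top$ and $\pi S_{\bar F}\pi^\top$.

Lemma 2 with $v=\pi^\top a_j$ shows that the first matrix is nonzero for almost every $\tau$. It then has at most two covering lines. One is $\mathbb Ra_j$, and both depend only on the variances of the labels in $F$. If there is a second line, choose $u$ that annihilates it and has $u^\top a_j\neq0$. Apply Lemma 2 to $v=\pi^\top u$ and the variances of $\bar F$, which shares no label with $F$. The second line almost never covers $\pi S_{\bar F}\pi^\top$.

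Hence $\mathbb Ra_j$ is the only common covering line, and $a'_j\in\mathbb Ra_j$. It is computed as the common linear factor of two quadratic forms in at most two variables. This proves part 2 of Lemma 4. ∎

### E.3 Correctness and cost of Algorithm 1

Every selected $L_\lambda$ is a plane that meets $L(P\setminus\lambda)$ only in zero, so the selected pool $F$ is free. The algorithm ends at the latest when $4K\ge p$, and by then it has decoded every variable. Lemma 4 gives correctness, $\mathcal M=\{B\}$ and the polynomial operation count.

The progress bound is a sampling argument in the spirit of [15]. Consider a round with $K\ge\kappa$ and $|R|>4K$. Every $R'\subseteq R$ with $|R'|\ge|R|/2$ has

$$
\nu(R')\ge\frac{|R|}{2K}-1\ge\frac{|R|}{4K}.
$$

Greedy selection therefore gives at most $2K$ free pools with disjoint targets in $R$ whose union $\Lambda$ has at least $|R|/2$ labels.

The planes of a free pool are independent, so at most $\dim L(P)$ of them meet $L(P)$ nontrivially. Since $\mathbb E\dim L(P)\le|R|/(8K)$,

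$$
\sum_{\lambda\in\Lambda}\Pr\{L_\lambda\cap L(P)\ne0\}\le|R|/4 .
$$

For a label $\lambda$ of $j$, let $P^{-j}$ be $P$ without its label at $j$, if it has one. The events $\{L_\lambda\cap L(P^{-j})=0\}$, $\lambda\in\Lambda$, have total probability at least $|R|/4$. Each is independent of the event $\{\lambda\in P\}$, which has probability $1/(32K)$. When both occur, $\lambda\in F$. Therefore

$$
\mathbb E|F|\ge\frac{|R|}{128K}.
$$

The expectation of $|R|\,\mathbf 1\{|R|>4K\}$ thus shrinks by a factor $1-1/(128K)$ per round, and is at most $1/4$ after step 1. Each phase with $K\ge\kappa$ is the last one with probability at least $3/4$. A phase costs $O(K\log^2p)$ experiments, including step 3, and $K$ doubles between phases. The expected total is $O(\kappa\log^2p)$.

### E.4 Comparison with the graph load

A library is supported on $G$ if, for each label $\lambda$ of $j$, the vector $b_\lambda$ is supported on the parents of $j$ and $\operatorname{Cov}(\epsilon,\epsilon_\lambda)$ is supported on $j$ and its siblings. Take the blocks of Appendix B for an assignment of load $\rho$.

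At $B=0$ and $\Omega=I$ we have $h_\lambda=b_\lambda+\operatorname{Cov}(\epsilon,\epsilon_\lambda)-e_j$. The library can therefore be chosen so that $L_\lambda=\operatorname{span}(e_j,e_{\phi(j)})$ for all labels of $j\notin V_*$. Every pool inside a block outside $V_*$ is then free. Freeness is the nonvanishing of a minor, so the same holds generically.

There are at most $3\rho$ such blocks, and they contain all but at most $\rho$ members of any set $R$. Hence $1+\nu(R)\ge1+(|R|-\rho)/(3\rho)\ge|R|/(3\rho)$, and $\kappa\le3\rho$. This completes the proof of Theorem 3. ∎
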